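# THE RISK OF THE JAMES–STEIN ESTIMATOR BY A CHANGE OF SCALE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The mean of a normal vector with identity covariance matrix is traditionally estimated by the observation itself. Stein [10] showed in 1956 that, when the loss is the sum of the squared errors, this estimator is inadmissible in three or more dimensions. James and Stein [7] then exhibited a better estimator and found its exact risk. Their proof evaluates two expectations separately, one through the Poisson mixture representation of the noncentral $\chi^2$ distribution and the other through a joint density and a series of beta integrals. Baranchik [1] extended the result to a larger family of estimators. Efron and Morris [5] gave an empirical Bayes account, Stigler [13] a proof motivated by regression, and Brown and Zhao [3] a geometrical explanation which they do not offer as a proof.

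The proof now standard, and the simplest earlier one known to me, is due to Stein [11], [12]; see also Brandwein and Strawderman [2]. It reduces one expectation to the other by integration by parts. The remaining expectation must still be evaluated, usually by the Poisson mixture.

Here the two expectations are obtained together, from the value and the slope of one function at one point. A change of scale reduces this function to a normal integral, and neither integration by parts nor the $\chi^2$ distribution is needed. The tools are old. Writing a reciprocal as the integral of an exponential is the usual way to find negative moments and moments of ratios, as in Sawa [9], Cressie, Davis, Folks, and Policello [4], and Magnus [8]. This is the earlier work closest in method. Other explicit forms of the risk are given by Egerton and Laycock [6], and differentiation with respect to scale is familiar from the virial theorem of statistical mechanics. What I have not seen before is the combination of these tools in formula (7), which contains the whole proof.

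Section 2 proves the main theorem of [7], formulas (5) and (17) of that paper, for every mean and every dimension $p\ge3$. Section 3 deduces the versions with unknown covariance matrix and the decomposition of the error given there. Section 4 compares the proof with the standard one, and section 5 raises two questions. The results of [7] on other losses and distributions, on admissibility, and on estimating a covariance matrix are not treated.

## 2. The exact risk in three or more dimensions

Let $X$ be normal in $p$ dimensions with mean $\xi$ and covariance matrix $I$. The risk of an estimator $\varphi$ is $\rho(\xi,\varphi)=E\|\varphi(X)-\xi\|^2$, so that $X$ itself has risk $p$. For real $b$ put

$$\varphi_b(X)=\Big(1-\frac{b}{\|X\|^2}\Big)X, \tag{1}$$

the null event $X=0$ being ignored. Write $\lambda=\|\xi\|^2/2$, let $K$ be a Poisson variable with mean $\lambda$, and put

$$A(\lambda)=E\,\frac1{p-2+2K}. \tag{2}$$

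THEOREM 2.1 (James and Stein). *If $p\ge3$, then for all $\xi$ and $b$*

$$\rho(\xi,\varphi_b)=p-\big[2(p-2)b-b^2\big]A(\lambda). \tag{3}$$

*Hence $\varphi_b$ has smaller risk than $X$ at every $\xi$ when $0<b<2(p-2)$. The best choice is $b=p-2$, for which*

$$\rho(\xi,\varphi_{p-2})=p-E\,\frac{(p-2)^2}{p-2+2K}<p. \tag{4}$$

PROOF. The loss is

$$\|\varphi_b(X)-\xi\|^2=\|X-\xi\|^2-2b\Big(1-\frac{\xi'X}{\|X\|^2}\Big)+\frac{b^2}{\|X\|^2}. \tag{5}$$

To find the expectations of the two fractions, define for $t>0$

$$G(t)=t^{p-2}\,E\,\frac{e^{(t-1)\xi'X}}{\|X\|^2}. \tag{6}$$

The density of $X$ is $c\,e^{\xi'x-\|x\|^2/2}$, where $c=(2\pi)^{-p/2}e^{-\lambda}$. Therefore

$$
\begin{aligned}
G(t)&=c\int \frac{e^{\xi'y-\|y\|^2/(2t^2)}}{\|y\|^2}\,dy\\
&=c\int\!\!\int_0^t s^{-3}\,e^{\xi'y-\|y\|^2/(2s^2)}\,ds\,dy\\
&=\int_0^t s^{p-3}e^{\lambda(s^2-1)}\,ds .
\end{aligned}
\tag{7}
$$

The first line is the substitution $y=tx$, under which $dy/\|y\|^2=t^{p-2}dx/\|x\|^2$. The second writes the integrand as the integral of its derivative in $t$. The third exchanges the order of integration, the integrand being positive, and completes the square:

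$$\int e^{\xi'y-\|y\|^2/(2s^2)}\,dy=(2\pi)^{p/2}s^p e^{\lambda s^2}. \tag{8}$$

Since $p\ge3$, (7) shows that $G(t)$ is finite for every $t>0$.

Now compare (6) and (7) at $t=1$. As $e^{\lambda(s^2-1)}=Es^{2K}$, their values give

$$E\,\frac1{\|X\|^2}=E\int_0^1s^{p-3+2K}\,ds=A(\lambda), \tag{9}$$

and their derivatives give

$$(p-2)\,E\,\frac1{\|X\|^2}+E\,\frac{\xi'X}{\|X\|^2}=1. \tag{10}$$

Differentiation under the expectation in (6) is justified, as for any moment generating function, by dominated convergence: $|z|e^{(t-1)z}\le4(e^{z/2}+e^{-z/2})$ for $|t-1|\le1/4$, and $G(3/2)$ and $G(1/2)$ are finite.

By (9) and (10), the expectation of (5) is $p-2b(p-2)A(\lambda)+b^2A(\lambda)$, which is (3). The other assertions follow because $A(\lambda)>0$. ∎

The shape of the risk function can be read from the same formula. Indeed $A(\lambda)=\int_0^1s^{p-3}e^{-\lambda(1-s^2)}ds$ decreases strictly from $1/(p-2)$ to $0$ as $\lambda$ goes from $0$ to $\infty$. Thus the risk (4) equals $2$ at the origin and rises strictly with $\|\xi\|$ to the limit $p$.

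## 3. Unknown covariance matrix, and the components of the error

The cases with unknown covariance follow, as in [7], by allowing $b$ to be random. We continue to assume $p\ge3$.

Suppose first that $X$ has covariance matrix $\sigma^2I$, with $\sigma>0$ unknown. We also observe $S$, independent of $X$, with $S/\sigma^2$ distributed as $\chi^2_n$, $n\ge1$. Condition on $S$ and apply (3) to $X/\sigma$ with $b=aS/\sigma^2$, where $a$ is a constant. Since $Eb=an$ and $Eb^2=a^2n(n+2)$,

$$E\Big\|\Big(1-\frac{aS}{\|X\|^2}\Big)X-\xi\Big\|^2=\sigma^2\Big\{p-\big[2(p-2)an-a^2n(n+2)\big]A\Big(\frac{\|\xi\|^2}{2\sigma^2}\Big)\Big\}. \tag{11}$$

The minimum occurs at $a=(p-2)/(n+2)$ and equals

$$\sigma^2\Big\{p-\frac{n}{n+2}(p-2)^2A\Big(\frac{\|\xi\|^2}{2\sigma^2}\Big)\Big\}. \tag{12}$$

This is formula (21) of [7].

Suppose next that $X$ has an unknown nonsingular covariance matrix $\Sigma$, and that $S$ is an independent Wishart matrix with $n\ge p$ degrees of freedom and mean $n\Sigma$. Take the loss $(\hat\xi-\xi)'\Sigma^{-1}(\hat\xi-\xi)$ and the estimator $\hat\xi=[1-a/(X'S^{-1}X)]X$. Transforming by $\Sigma^{-1/2}$ reduces the computation to the case $\Sigma=I$. We then write

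$$\hat\xi=\Big(1-\frac{aT}{\|X\|^2}\Big)X,\qquad T=\frac{\|X\|^2}{X'S^{-1}X}. \tag{13}$$

The variable $T$ is $\chi^2_{n-p+1}$ and independent of $X$, by the following classical argument. Represent $S$ as $Z'Z$, where $Z$ is an $n\times p$ matrix of independent standard normal variables. Given $X$, the orthogonal invariance of the distribution of $S$ lets us suppose that $X$ lies on the first axis. Then $T=1/(S^{-1})_{11}$. By Cramer's rule this is a ratio of Gram determinants, equal to the squared distance from the first column of $Z$ to the span of the other $p-1$ columns. Its distribution is therefore $\chi^2_{n-p+1}$, whatever the value of $X$.

So (11) applies with $\sigma=1$ and with $n-p+1$ in place of $n$. The best constant is $a=(p-2)/(n-p+3)$, and the resulting risk is

$$p-\frac{n-p+1}{n-p+3}(p-2)^2A\big(\tfrac12\xi'\Sigma^{-1}\xi\big). \tag{14}$$

This is formula (25) of [7].

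Finally, return to the setting of section 2, write $A=A(\lambda)$, and differentiate (6) and (7) a second time at $t=1$. The bound $z^2e^{(t-1)z}\le32(e^{z/2}+e^{-z/2})$ for $|t-1|\le1/4$ permits this. Using (9) and (10), we obtain

$$(p-2)(p-3)A+2(p-2)\big[1-(p-2)A\big]+E\,\frac{(\xi'X)^2}{\|X\|^2}=p-3+\|\xi\|^2. \tag{15}$$

For any estimator proportional to $X$, the part of the error orthogonal to $X$ therefore has mean square

$$\|\xi\|^2-E\,\frac{(\xi'X)^2}{\|X\|^2}=(p-1)\big[1-(p-2)A\big]. \tag{16}$$

Subtracting (16) from (4) leaves $1+(p-2)A\le2$ as the mean square error of $\varphi_{p-2}$ along $X$. These are formulas (26) and (27) of [7].

## 4. Comparison with the proof by integration by parts

Both proofs begin with (5). To arrive at (4), the standard proof then uses four further results.

(a) Stein's identity $E(X-\xi)'g(X)=E\operatorname{div}g(X)$, proved by integration by parts and Fubini's theorem.

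(b) The computation of the divergence of $g(x)=x/\|x\|^2$, with a check that the identity applies in spite of the singularity at the origin.

(c) The representation of $\|X\|^2$ as a Poisson mixture of central $\chi^2$ variables.

(d) The formula $E(1/\chi^2_m)=1/(m-2)$, obtained from the $\chi^2$ density.

Section 2 uses none of these. The one multiple integral it evaluates is (8). That integral is only the first step in the usual proof of (c) by Laplace transforms, which goes on to use the transform of the $\chi^2$ distribution and the uniqueness theorem. The singularity needs no separate treatment, since (7) is an identity between integrals of positive functions and itself shows them to be finite.

If only the inequality $\rho(\xi,\varphi_{p-2})<p$ is wanted, the standard proof can omit (c) and (d), once it is noted that $\|x\|^{-2}$ is locally integrable for $p\ge3$. The same remark shows that $G$ is finite, and the present proof can then stop at the first line of (7). Differentiating that line cancels the denominator, and for $1/2\le t\le2$ the derivative of the integrand is dominated by $8e^{\xi'y-\|y\|^2/8}$. At $t=1$ what remains is the integral of the density of $X$. Hence $G'(1)=1$, which is (10), and the risk is $p-(p-2)^2E\|X\|^{-2}<p$. Thus the substitution $y=tx$ and one differentiation replace (a) and (b). They also account for the constant, since $p-2$ is the degree of homogeneity of the measure $dx/\|x\|^2$.

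The saving comes from using this homogeneity. Stein's identity is the more general tool, and applies to many estimators for which no such scaling is available.

## 5. Some remaining problems

Two questions about the reach of the method are left open.

(i) The positive-part estimator $\max\{0,\,1-b/\|X\|^2\}X$ involves a truncation that is not preserved by a change of scale. Can its exact risk be derived as briefly as (3)?

(ii) For $p\ge3$, James and Stein [7] also treat certain concave functions of the squared error, by means of a Taylor expansion. Is there an exact identity like (7) that serves for these losses?

## REFERENCES

[1] A. J. BARANCHIK, "A family of minimax estimators of the mean of a multivariate normal distribution," *Ann. Math. Statist.*, Vol. 41 (1970), pp. 642–645.

[2] A. C. BRANDWEIN and W. E. STRAWDERMAN, "Stein estimation for spherically symmetric distributions: recent developments," *Statist. Sci.*, Vol. 27 (2012), pp. 11–23.

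[3] L. D. BROWN and L. H. ZHAO, "A geometrical explanation of Stein shrinkage," *Statist. Sci.*, Vol. 27 (2012), pp. 24–30.

[4] N. CRESSIE, A. S. DAVIS, J. L. FOLKS, and G. E. POLICELLO, "The moment-generating function and negative integer moments," *Amer. Statist.*, Vol. 35 (1981), pp. 148–150.

[5] B. EFRON and C. MORRIS, "Stein's estimation rule and its competitors: an empirical Bayes approach," *J. Amer. Statist. Assoc.*, Vol. 68 (1973), pp. 117–130.

[6] M. F. EGERTON and P. J. LAYCOCK, "An explicit formula for the risk of James–Stein estimators," *Canad. J. Statist.*, Vol. 10 (1982), pp. 199–205.

[7] W. JAMES and C. STEIN, "Estimation with quadratic loss," *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1961, Vol. 1, pp. 361–379.

[8] J. R. MAGNUS, "The exact moments of a ratio of quadratic forms in normal variables," *Ann. Économ. Statist.*, No. 4 (1986), pp. 95–109.

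[9] T. SAWA, "Finite-sample properties of the k-class estimators," *Econometrica*, Vol. 40 (1972), pp. 653–680.

[10] C. STEIN, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1956, Vol. 1, pp. 197–206.

[11] C. STEIN, "Estimation of the mean of a multivariate normal distribution," *Proceedings of the Prague Symposium on Asymptotic Statistics* (1973), Charles University, Vol. 2, pp. 345–381.

[12] C. STEIN, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, Vol. 9 (1981), pp. 1135–1151.

[13] S. M. STIGLER, "The 1988 Neyman Memorial Lecture: a Galtonian perspective on shrinkage estimators," *Statist. Sci.*, Vol. 5 (1990), pp. 147–155.
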